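\documentclass[11pt, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,parskip}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\mR}{{\mathbb R}}
\newcommand{\mT}{{\mathbb T}}
\newcommand{\mX}{{\mathbb X}}
\newcommand{\mE}{{\mathbb E}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cJ}{{\mathcal J}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\intr}{\operatorname{int}}
\newcommand{\trace}{\operatorname{tr}}

\begin{document}
\title{Steering with a unique equilibrium\\ in non-monotone mean-field games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work asks whether a terminal cost can steer selfish agents to a given distribution while leaving them no other equilibrium. The agents have fully actuated linear stochastic dynamics, quadratic control cost and a compactly supported initial distribution. They are coupled through a bounded, smooth, nonlocal running cost, which need not be monotone or small. In $\mR^n$, when the interaction decays with distance, the answer is affirmative. For every smooth, positive, sub-Gaussian density there is a terminal cost, depending on finitely many statistics of the population, with exactly one mean-field equilibrium, and this equilibrium ends at that density. The dependence on the population cannot be dropped in general. Without decay, and on the torus, the only obstruction is an integer $\nu\ge1$ of Nielsen type: a finite set of smooth, positive, light-tailed densities is the set of equilibrium outcomes of some admissible terminal cost if and only if it has at least $\nu$ elements. On the circle, $\nu$ can be arbitrarily large.
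\end{abstract}

\section{Introduction}
A mean-field game (MFG) describes many identical agents, each minimizing a cost that depends on the distribution of all the others \cite{HMC,LL}. A planner who wants this population to reach a given distribution may announce a terminal cost and let the agents respond. Two things are needed for the plan to work. Some equilibrium must end at the target, and the agents must have no other equilibrium to go to. The second requirement is the delicate one when agents attract or imitate each other, since such games often have several equilibria \cite{BF}.

The first requirement is the planning problem of P.-L.~Lions. It has been solved for monotone couplings \cite{Por,GMST}, with path-dependent rewards \cite{RTTY} and in ranking games \cite{BZ}. Chen, Georgiou and Pavon \cite{CGP} solved it for linearly interacting agents by means of Schr\"odinger bridges. They observed that their terminal cost can be written with or without a dependence on the terminal distribution, and left open whether such a dependence is needed for uniqueness of the equilibrium. Recently, Bayraktar, Ding and Horikawa \cite{BDH} proved existence for kinetic agents with nonlinear, non-monotone interactions. They showed that penalized equilibria converge along subsequences, and that there can be a continuum of solutions. As for the second requirement, the known general routes to uniqueness are monotonicity \cite{LL,MM}, smallness of the horizon or of the data \cite{BF}, and the addition of an infinite-dimensional common noise \cite{Del}. Each is a condition on the game that a planner who chooses only the terminal cost cannot bring about.

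Our aim is to determine what the terminal cost alone can do. We take fully actuated linear agents with quadratic control cost, a compactly supported initial distribution, and a bounded, smooth, nonlocal interaction in the running cost. Its sign and strength are arbitrary. We prove the following.
\begin{itemize}
\item In $\mR^n$, for interactions that decay with distance, every smooth, positive, sub-Gaussian density is reached by the \emph{only} equilibrium of a suitable smooth terminal cost $g(x,\mu)$ (Theorem~\ref{thm:short}). A cost $g(x)$ cannot always achieve this.
\item With no decay assumption, in $\mR^n$ or on the torus, the game has an integer invariant $\nu\ge1$. Every admissible terminal cost has at least $\nu$ equilibria, with different terminal distributions. Any finite set of at least $\nu$ smooth, positive, light-tailed densities is the exact set of outcomes of some admissible cost (Theorem~\ref{thm:general}). On the torus, admissible means continuous.
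\item On the circle, $\nu$ can be arbitrarily large. In such games every smooth positive target is reached by some equilibrium, but no continuous terminal cost sends all equilibria to the same distribution.
\end{itemize}

The equilibria of our game solve a nonlinear Schr\"odinger system, cf.\ \cite{Gue}. We use unique continuation in the manner of Lions and Malgrange \cite{LM}, a tool that has been applied to MFG systems in \cite{BC}. Studying the whole graph of the equilibrium correspondence is an idea of Kohlberg and Mertens \cite{KM}, and counting essential classes comes from Nielsen--Wecken theory \cite{Jia}. The closest antecedent of our construction is the work of Govindan, Laraki and Pahl \cite{GLP}. They use Hopf's extension theorem to make an equilibrium of a finite game unique by adding strategies. Our planner cannot add strategies, and sees only the final distribution of an infinite-dimensional flow. The main new step overcomes this. We build a finite-dimensional family of terminal costs, each carrying a small signature that diffusion cannot produce. Off a thin exceptional set, the terminal distribution then reveals both the cost that the agents anticipated and the entire flow that they followed.

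Section~\ref{sec:formulation} states the problem. Section~\ref{sec:approach} defines $\nu$ and solves the problem in terms of it. Section~\ref{sec:short} shows that $\nu=1$ for short-range interactions in $\mR^n$. Examples are collected in Section~\ref{sec:examples}, and Section~\ref{sec:conclusion} concludes.

\section{Problem formulation}\label{sec:formulation}
Let $\mX$ be $\mR^n$ or $\mT^n=(\mR/2\pi\mathbb Z)^n$. Consider $N$ agents in $\mX$ with independent initial states of law $\rho_0$, dynamics
\begin{equation}\label{eq:dyn}
dx_i=A(t)x_i\,dt+B(t)u_i\,dt+B(t)\,dw_i ,
\end{equation}
and costs
\begin{equation}\label{eq:cost}
J_i=\mE\Big\{\int_0^1\Big[\frac12\|u_i\|^2+f(t,x_i(t),\mu^N_t)\Big]dt+g(x_i(1),\mu_1^N)\Big\},
\end{equation}
where $\mu^N_t$ is the empirical distribution. The following assumptions are in force throughout.

(A1) $A$ is continuous, and is zero if $\mX=\mT^n$. $B$ is continuously differentiable and invertible.

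(A2) $\rho_0$ has compact support.

(A3) The coupling has the form
\[
f(t,x,\mu)=F\Big(t,x,\int k(t,x,y)\,\mu(dy)\Big),
\]
with $k$ vector-valued. The functions $F$ and $k$, and all their derivatives in the variables other than $t$, are bounded and continuous.

The last argument of $F$ stays in a bounded set, so pair potentials are included. Any finite horizon reduces to $[0,1]$ by rescaling time. We write $\Phi$ for the state transition matrix and $M=\int_0^1\Phi(1,t)BB'\Phi(1,t)'dt$ for the reachability Gramian.

Let $X$ be the canonical process on $C([0,1];\mX)$ and $W$ the law of an uncontrolled agent. As usual \cite{Fol}, a strategy is identified with a law $Q$ that has initial marginal $\rho_0$ and finite relative entropy $\KL(Q\|W)$. This entropy is the control energy. An \emph{equilibrium} is a deterministic flow $(\mu_t)_{0\le t\le1}$ which is the flow of marginals of a minimizer of
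\begin{equation}\label{eq:agent}
Q\mapsto \KL(Q\|W)+\mE^Q\Big\{\int_0^1f(t,X_t,\mu_t)\,dt+g(X_1,\mu_1)\Big\}.
\end{equation}

\begin{problem}\label{pro:main}
Given a density $\rho_1$, find a terminal cost $g$ for which the game has exactly one equilibrium, and this equilibrium satisfies $\mu_1=\rho_1$.
\end{problem}

We next specify the costs and the densities. Let $Y=C_0(\mX)\cap L^2(\mX)$, with the sum of the two norms, and let $H$ be the convex set of its everywhere positive elements. A terminal cost is \emph{admissible} if $\mu\mapsto e^{-g(\cdot,\mu)}$ is continuous from the weak topology into a compact subset of $H$. On the torus, this says that $g$ is jointly continuous. A terminal cost is \emph{cylindrical} if
\[
g(x,\mu)=G\big(x,\langle\eta_1,\mu\rangle,\dots,\langle\eta_l,\mu\rangle\big),\qquad G\in C^\infty,\quad \eta_i\in C_c^\infty(\mX).
\]
A \emph{target} is a smooth, everywhere positive probability density. On $\mR^n$ it is \emph{light-tailed} if it is bounded by $C\exp(-c\,x'M^{-1}x)$ for some $c>1/2$. On the torus every target counts as light-tailed.

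\section{General approach and solution}\label{sec:approach}
The substitution $x\mapsto\Phi(1,t)x$ preserves the terminal state, the Gramian and (A1)--(A3). We therefore take $A=0$ and put
\[
a(t)=BB',\qquad M(t)=\int_0^ta(s)\,ds,\qquad \cL_t=\tfrac12\trace(a(t)\nabla^2).
\]

\subsection{Best responses}
Let $Z=C_b([0,1]\times\mX)$. Suppose that an agent faces the running cost $z\in Z$ and the terminal cost $-\log h$, with $h\in H$. Define
\begin{equation}\label{eq:gibbs}
\varphi(t,x)=\mE^W\big\{e^{-\int_t^1z(s,X_s)ds}h(X_1)\,\big|\,X_t=x\big\},\qquad
\frac{dP^{z,h}}{dW}=\frac{e^{-\int_0^1z(t,X_t)dt}\,h(X_1)}{\varphi(0,X_0)} .
\end{equation}
The cost of a strategy $Q$ is $\KL(Q\|P^{z,h})$ plus a constant, so $P^{z,h}$ is the unique best response. For $t>0$ its marginal has the density $m_t=\varphi(t,\cdot)\hat\varphi(t,\cdot)$, where
\[
\hat\varphi(t,y)\,dy=\mE^W\big\{e^{-\int_0^tz(s,X_s)ds}\varphi(0,X_0)^{-1};\,X_t\in dy\big\}.
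\]
The two factors belong to $C((0,1];L^2)$ and are mild solutions of
\begin{equation}\label{eq:schr}
\partial_t\varphi+\cL_t\varphi=z\varphi,\qquad \partial_t\hat\varphi-\cL_t\hat\varphi=-z\hat\varphi,\qquad\varphi(1,\cdot)=h .
\end{equation}
Let $p_M$ be the centered Gaussian density with covariance $M$, and $\beta$ the uncontrolled process in $\mR^n$ pinned to zero at both ends. Conditioning on the end points gives
\begin{equation}\label{eq:bridge}
\hat\varphi(1,y)=\int p_M(y-x)\,\mE\Big\{e^{-\int_0^1z(t,\,x+M(t)M^{-1}(y-x)+\beta_t)dt}\Big\}\frac{\rho_0(dx)}{\varphi(0,x)} .
\end{equation}
On the torus, $x$ is taken in a fundamental domain and one sums over the lifts of $y$.

The best response generates the new running cost
\[
T(z,h)(t,x)=f(t,x,m_t).
\]
Clearly $\|T\|\le L:=\sup|F|$. The density in \eqref{eq:gibbs} is a smooth $L^\infty(W)$-valued function of $(z,h)$ on the open subset of $Z\times Y$ where $\varphi(0,\cdot)>0$ on the support of $\rho_0$. Hence $T$ is smooth there. Its derivatives are bounded when $z$, $h$ and $1/\varphi(0,\cdot)$ on that support are bounded. If $z$ stays bounded and $h$ stays in a compact subset of $H$, the densities \eqref{eq:gibbs} are uniformly bounded, so the laws $P^{z,h}$ are tight. The functionals $X\mapsto k(t,x,X_t)$ are uniformly bounded and Lipschitz. Consequently $T$ maps such sets to relatively compact subsets of $Z$, and the partial derivative $T_z$ is a compact operator.

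Our basic object is
\[
\cE=\{(z,h)\in Z\times H:\ z=T(z,h)\}.
\]
The part of $\cE$ over a compact subset of $H$ is compact. The equilibria of an admissible cost $g$ correspond bijectively to the points of $\cE$ at which
\begin{equation}\label{eq:equil}
h=e^{-g(\cdot,m_1)} .
\end{equation}

\subsection{Unique continuation from the terminal time}
\begin{prop}\label{prop:uc}
(a) If $(z,h)$ and $(\tilde z,h)$ belong to $\cE$ and have the same terminal distribution, then $z=\tilde z$.

(b) Let $(z,h)\in Z\times H$ and $\zeta\in Z$, and let $\dot m_t$ be the derivative of $m_t$ when $z$ is varied in the direction $\zeta$. If $\dot m_1=0$ and $\|\zeta(t,\cdot)\|_\infty\le C\|\dot m_t\|_{L^1}$ for $0<t\le1$, then $\zeta=0$.
\end{prop}
\begin{IEEEproof}
Let $U$ be the difference of the two pairs $(\varphi,\hat\varphi)$ in case (a), and the derivative of the pair in case (b). Since $h>0$ is fixed and $m_1=h\hat\varphi(1,\cdot)$, we have $U(1)=0$. Fix $0<\delta<1/2$. By the Cauchy--Schwarz inequality, the $L^1$ norm of the variation of $m_t$ is at most $C_\delta\|U(t)\|_{L^2}$ on $[\delta,1]$. The same then holds for the sup norm of the variation of $z(t,\cdot)$. Thus \eqref{eq:schr} gives
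\begin{equation}\label{eq:ineq}
\|\partial_tU+\operatorname{diag}(\cL_t,-\cL_t)U\|_{L^2}\le C_\delta\|U\|_{L^2},\qquad \delta\le t\le1 .
\end{equation}
On a Fourier mode $v$, the operator on the left acts as $\dot v-\lambda v$ with $\lambda=\pm\frac12\xi'a(t)\xi$. By (A1), $|\dot\lambda|\le c|\lambda|$ for some $c\ge1$ independent of $\xi$. For $\tau\ge1$ put $\gamma(t)=\tau e^{2ct}$ and $\ell=\lambda+\dot\gamma$. Then
\[
\ell^2+\dot\ell\ \ge\ \ell^2-c|\ell|+c\dot\gamma\ \ge\ \tau .
\]
If $v$ vanishes at $\delta$ and at $1$, and $\tilde v=e^\gamma v$, integration by parts yields
\[
\int_\delta^1e^{2\gamma}|\dot v-\lambda v|^2dt=\int_\delta^1\big[|\dot{\tilde v}|^2+(\ell^2+\dot\ell)|\tilde v|^2\big]dt\ \ge\ \tau\int_\delta^1e^{2\gamma}|v|^2dt .
\]
Multiply $U$ by a cutoff that vanishes at $\delta$ and equals $1$ on $[2\delta,1]$, apply this inequality to each mode, and use \eqref{eq:ineq}. Since $\gamma$ is increasing, for $\tau>2C_\delta^2$ we obtain
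\[
(\tau-2C_\delta^2)\int_{2\delta}^1\|U\|_{L^2}^2dt\le C_\delta' ,
\]
with $C'_\delta$ independent of $\tau$. Letting $\tau\to\infty$ and then $\delta\to0$ gives $U=0$ on $(0,1]$. So the variation of $z$ vanishes.
\end{IEEEproof}

The dual statement is that perturbations of the terminal cost remove every degeneracy of the equation $z=T(z,h)$.

\begin{prop}\label{prop:onto}
At each $(z,h)\in\cE$, the derivative at $(0,0)$ of
\[
Z\times C_c^\infty(\mX)\ni(\zeta,\psi)\ \mapsto\ z+\zeta-T(z+\zeta,he^{-\psi})
\]
is onto $Z$. On a compact subset of $\cE$, one finite-dimensional space of functions $\psi$ suffices.
\end{prop}
\begin{IEEEproof}
Take expectations under $P^{z,h}$ and write $V^\circ=V-\mE\{V|X_0\}$. Let $K(t,x,y)=\nabla F\cdot k(t,x,y)$, where the gradient is in the last argument and is evaluated along $m_t$. Let $j$ be the $Z$-valued random variable $(t,x)\mapsto K(t,x,X_t)$. It is a bounded continuous function of the path. With $\Theta=\int_0^1\zeta(t,X_t)dt+\psi(X_1)$, the logarithmic derivative of the density \eqref{eq:gibbs} is $-\Theta^\circ$. The derivative in question is therefore $\zeta+\mE\{\Theta^\circ j\}$.

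Its range contains that of $I-T_z$, so it is closed and has finite codimension. Let $\Lambda\in Z^*$ annihilate it, and put
\[
V=\Lambda(j),\qquad n_t(dy)=-\mE\{V^\circ;X_t\in dy\}.
\]
Then $\Lambda(\zeta)+\mE\{V^\circ\Theta\}=0$ for all $(\zeta,\psi)$, that is,
\[
n_1=0,\qquad \Lambda(\zeta)=\int_0^1\langle\zeta(t,\cdot),n_t\rangle\,dt .
\]
Applying the last formula to each value of $j$ gives
\[
V=\int_0^1\zeta^*(t,X_t)\,dt,\qquad \zeta^*(t,y)=\int K(t,x,y)\,n_t(dx).
\]
Hence $n_t$ is the derivative of $m_t$ in the direction $\zeta^*\in Z$, and $\|\zeta^*(t,\cdot)\|_\infty\le C\|n_t\|_{L^1}$. By Proposition~\ref{prop:uc}(b), $\zeta^*=0$. So $V=0$ and $\Lambda=0$. The last assertion holds because the range of $I-T_z$ has finite codimension and surjectivity is an open condition.
\end{IEEEproof}

From now on $\psi$ denotes a finite list of functions in $C_c^\infty(\mX)$, and $b\cdot\psi$ a linear combination of them.

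\subsection{Essential components}
By a \emph{component} of $\cE$ we mean a path component. Components are open, and hence also closed. To see this, take $(z_*,h_*)\in\cE$ and $\psi$ from Proposition~\ref{prop:onto}. By the implicit function theorem, the solutions $(z,b,h)$ of $z=T(z,he^{-b\cdot\psi})$ near $(z_*,0,h_*)$ form a graph over the product of a finite-dimensional ball and a ball of functions $h\in Y$. The part with $h\in H$ is path connected, since $H$ is convex. Its image under $(z,b,h)\mapsto(z,he^{-b\cdot\psi})$ lies in $\cE$ and contains a neighborhood of $(z_*,h_*)$ in $\cE$.

We use the fixed-point index of compact maps on closed convex subsets of a Banach space. It is normalized, additive, invariant under homotopy, and unchanged by restriction to a closed convex subset containing the range \cite[Sec.~11]{Ama}. Let $Z_1$ be the closed ball of radius $L+1$ in $Z$.

\begin{prop}\label{prop:index}
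Let $\cC$ be a component of $\cE$. The index of $T(\cdot,h)$ on $\{z:(z,h)\in\cC\}$ does not depend on $h\in H$; call it $\deg\cC$. If $\deg\cC\neq0$ and $\Gamma$ is a continuous map from $Z_1\times H$ into a compact subset of $H$, then $h=\Gamma(z,h)$ at some point of $\cC$.
\end{prop}
\begin{IEEEproof}
Fix $h_*\in H$ and let $H_1$ be the closed convex hull of $h_*$ and the range of $\Gamma$. It is compact. It lies in $H$, because at each $x$ the values of its elements have a positive lower bound. On $Z_1\times H_1$ consider the compact homotopy
\[
(z,h)\mapsto\big(T(z,h),\,(1-s)h_*+s\Gamma(z,h)\big),\qquad0\le s\le1 .
\]
All its fixed points lie in the compact set $\cE\cap(Z_1\times H_1)$. The part of this set in $\cC$ has a neighborhood whose closure misses the rest. The index on that neighborhood does not depend on $s$. At $s=0$ it is the index of $T(\cdot,h_*)$ on $\{z:(z,h_*)\in\cC\}$. A constant $\Gamma$ gives the first claim, and a general $\Gamma$ the second.
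\end{IEEEproof}

Call $\cC$ \emph{essential} if $\deg\cC\ne0$, and define
\[
\nu=\text{the number of essential components of }\cE .
\]
Only finitely many components meet the compact fiber over a given $h$, and their degrees add up to $1$. Thus $1\le\nu<\infty$. This number depends on the dynamics, $f$ and $\rho_0$ only.

\begin{prop}\label{prop:reach}
(a) An admissible cost has an equilibrium in each essential component. Its distinct equilibria have distinct terminal distributions.

(b) For every light-tailed target $\rho$, each essential component contains a point $(z,h)$ with $m_1=\rho$ and $h$ smooth.
\end{prop}
\begin{IEEEproof}
(a) Apply Proposition~\ref{prop:index} to $\Gamma(z,h)=e^{-g(\cdot,m_1)}$. Two equilibria with the same terminal distribution have the same $h$ by \eqref{eq:equil}, and so coincide by Proposition~\ref{prop:uc}(a).

(b) Let $\Gamma(z,h)=\rho\,\hat\varphi(1,0)/\hat\varphi(1,\cdot)$, which is one step of the Fortet--Sinkhorn iteration. By \eqref{eq:bridge} and (A2), uniformly on $Z_1\times H$,
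\[
c\exp\big(-\tfrac12y'M^{-1}y-C\|y\|\big)\le\frac{\hat\varphi(1,y)}{\hat\varphi(1,0)}\le C .
\]
On the torus the lower bound is a constant. Duhamel's formula on $[1/2,1]$ shows that these ratios are uniformly Lipschitz. The functions $\Gamma(z,h)$ are therefore locally equicontinuous, bounded below by a multiple of $\rho$, and bounded above by a fixed Gaussian function (a constant on the torus). So they lie in a compact subset of $H$. Their values at each $y$ are continuous in $(z,h)$, and hence $\Gamma$ is continuous. At a point of $\cE$ with $h=\Gamma(z,h)$, the density $m_1=h\hat\varphi(1,\cdot)$ is a multiple of $\rho$, so it equals $\rho$. At that point $z$ has bounded spatial derivatives of all orders, and \eqref{eq:bridge} shows that $h$ is smooth.
\end{IEEEproof}

\subsection{Costs that can be read from the terminal distribution}
In this subsection and the next, we fix points $e_j=(z_j,h_j)\in\cE$, $1\le j\le r$, with smooth $h_j$ and distinct terminal distributions. We assume that every essential component contains at least one of them. We shall construct a cost whose equilibria are exactly these points.

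First we choose a reference cost. Apply Proposition~\ref{prop:onto} to the fiber over $h_1$. The solutions of $z=T(z,h_1e^{-b\cdot\psi})$ with $b$ small then form a finite-dimensional manifold. By Sard's theorem its projection to $b$ has a regular value. For that value set $h_0=h_1e^{-b\cdot\psi}$. At every point of $\cE$ over $h_0$ the operator $I-T_z$ is invertible, so there are finitely many such points. We call them \emph{nodes} with label $0$, and we call $e_j$ a node with label $j$.

\begin{prop}\label{prop:family}
There are a product of closed balls $D=D'\times D''\subset\mR^3\times\mR^{d-3}$, with coordinates $\theta=(\sigma,b)$, distinct interior points $\theta_j=(\sigma_j,0)$ for $0\le j\le r$, and a family $h_\theta\in H$ with $h_{\theta_j}=h_j$, smooth as a map into $Y$ and jointly smooth in $(\theta,x)$, with the following properties. Put
\[
\Psi(z,\theta)=z-T(z,h_\theta),\qquad\cM=\{(z,\theta)\in Z\times D:\Psi=0\},\qquad \cM^\circ=\cM\cap(Z\times\intr D),
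\]
and identify a node $(z,h_j)$ of label $j$ with $(z,\theta_j)\in\cM^\circ$.
\begin{enumerate}
\item[(i)] The derivative of $\Psi$ in $(z,b)$ is onto at every point of $\cM$. Thus $\cM^\circ$ is a $d$-dimensional manifold on which $\sigma$ is a submersion.
\item[(ii)] Nodes in the same component of $\cE$ lie in the same component of $\cM^\circ$.
\item[(iii)] The terminal distribution $m_1$ has an injective differential on $\cM^\circ$. Two distinct points of $\cM$ with the same $m_1$ lie over two different points among $\theta_0,\dots,\theta_r$.
\end{enumerate}
If $r=1$, all the $h_\theta$ agree with $h_1$ outside one compact set.
\end{prop}
\begin{IEEEproof}
\emph{Step 1: a continuous family.} Choose distinct interior points $\sigma_j$ of the unit ball $D'\subset\mR^3$. For each pair of nodes in the same component, take a path $(z(s),h(s))$ joining them in $\cE$, and a simple arc or loop $\sigma(s)$ in $\intr D'$ joining the points $\sigma_j$ that carry their labels. In $\mR^3$ the arcs can be chosen to avoid each other and the $\sigma_j$, except at their ends. Set $\bar h_{\sigma_j}=h_j$ and $\bar h_{\sigma(s)}=h(s)$. A continuous map from a closed subset of a metric space into a convex subset of a normed space has a continuous extension \cite{Dug}. So $\bar h$ extends to a continuous map $D'\to H$.

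Take $\psi$ from Proposition~\ref{prop:onto} for the part of $\cE$ over $\bar h_{D'}$, and let
\[
\bar\Psi(z,\sigma,b)=z-T(z,\bar h_\sigma e^{-b\cdot\psi}).
\]
For a small ball $D''$ about $0$, the derivative of $\bar\Psi$ in $(z,b)$ is onto at all its zeros over $D$.

\emph{Step 2: smoothing.} The smooth elements of $H$ that equal $h_1$ outside a compact set are dense in $H$. Using finitely many of them, the $h_j$, and a smooth partition of unity in $\sigma$, we get a smooth family $\tilde h_\sigma$ with $\tilde h_{\sigma_j}=h_j$ that is as close to $\bar h$ as we wish, uniformly in the norm of $Y$.

\emph{Step 3: the signature.} Consider the tensor-valued polynomial
\[
\omega(\theta)=\big(\Pi(\theta),\ \theta\otimes\Pi(\theta)\big),\qquad\Pi(\theta)=(\theta-\theta_0)\otimes\dots\otimes(\theta-\theta_r).
\]
It vanishes exactly at the $\theta_j$ and is injective elsewhere. Its differential is injective everywhere: where $\Pi\ne0$ one recovers $\theta$ smoothly from $\omega$, and at $\theta_j$ the differential of $\Pi$ is injective.

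For a positive sequence $(c_i)$, let $\cK$ be the linear space of smooth functions $w$ on $\mX$ with
\[
\partial_1^iw(0)=O(c_i)\quad\text{as }i\to\infty ,
\]
where $\partial_1$ is the derivative in the first coordinate. We claim that $(c_i)$ can be chosen, depending only on the game, so that $\cK$ contains $\log\hat\varphi(1,\cdot)$ at every point of $\cE$, and also its derivative along every solution $(\dot z,\dot h)$ of the linearization of $z=T(z,h)$.

Indeed, on $\cE$ the spatial derivatives of $z$ obey fixed bounds, by (A3). Differentiating \eqref{eq:bridge} and using (A2) gives $|\partial_1^i\hat\varphi(1,0)|\le C_i\hat\varphi(1,0)$ with fixed $C_i$. Along a solution of the linearized equation, $\dot z(t,x)=\int K(t,x,y)\dot m_t(dy)$. The spatial derivatives of $\dot z$ thus obey fixed bounds multiplied by $\sup_t\|\dot m_t\|_{L^1}$. By \eqref{eq:bridge} again, the variation of $\partial_1^i\hat\varphi(1,0)$ is at most
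\[
C_i'\,\hat\varphi(1,0)\Big(\sup_t\|\dot m_t\|_{L^1}+\sup_{\operatorname{supp}\rho_0}|\dot\varphi(0,\cdot)/\varphi(0,\cdot)|\Big)
\]
with fixed $C_i'$, and the last factor does not depend on $i$. The claim follows from the chain rule.

Enlarge $(c_i)$ so that $\cK$ also contains $\log\tilde h_\sigma-b\cdot\psi$ and its first derivatives in $\theta$, for all $\theta\in D$. Let $J$ be the number of entries of $\omega$. By Borel's lemma there are $\chi_1,\dots,\chi_J\in C_c^\infty(\mX)$ such that $\partial_1^i\chi_\alpha(0)=ic_i$ if $i\equiv\alpha$ modulo $J$, and $\partial_1^i\chi_\alpha(0)=0$ otherwise. No nontrivial linear combination of them belongs to $\cK$. For $\epsilon>0$ define
\begin{equation}\label{eq:family}
h_\theta=\tilde h_\sigma\exp\big(-b\cdot\psi-\epsilon\,\omega(\theta)\cdot\chi\big).
\end{equation}
Then $h_{\theta_j}=h_j$, and the assertion for $r=1$ holds.

\emph{Step 4: proof of (iii).} On $\cM$ we have
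\[
\log m_1=\big[\log\tilde h_\sigma-b\cdot\psi+\log\hat\varphi(1,\cdot)\big]-\epsilon\,\omega(\theta)\cdot\chi ,
\]
and the bracket lies in $\cK$. So $m_1$ determines $\omega(\theta)$. For two points with the same $m_1$, either both parameters are among the $\theta_j$ or the parameters are equal. If they are equal, the points coincide by Proposition~\ref{prop:uc}(a). Likewise, if $\dot m_1=0$ along a tangent vector $(\dot z,\dot\theta)$, then $D\omega(\theta)\dot\theta=0$. Hence $\dot\theta=0$, and $\dot z=0$ by Proposition~\ref{prop:uc}(b).

\emph{Step 5: proof of (i) and (ii).} Take $\tilde h$ close to $\bar h$, and then $\epsilon$ small. Then $\Psi$ and its derivative in $(z,b)$ are uniformly close on $Z_1\times D$ to those of $\bar\Psi$. By the compactness of $T$, the zeros of $\Psi$ are close to zeros of $\bar\Psi$. This gives (i).

Each path $(z(s),\sigma(s),0)$ of Step 1 consists of zeros of $\bar\Psi$. By a partition of unity in $s$, choose continuous right inverses $R(s)$ of the derivative of $\bar\Psi$ in $(z,b)$ along it. The contraction principle yields a unique small $\zeta(s)\in Z$, continuous in $s$, such that $(z,b)=(z(s),0)+R(s)\zeta(s)$ solves $\Psi=0$ at $\sigma=\sigma(s)$. The end points already solve $\Psi=0$, so $\zeta$ vanishes there. The new path joins the same nodes in $\cM^\circ$.
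\end{IEEEproof}

\subsection{Removing the unwanted equilibria}
We call an equilibrium \emph{nondegenerate} if the linearization of $z=T(z,h)$ together with \eqref{eq:equil} has only the zero solution.

\begin{prop}\label{prop:realize}
There is an admissible cylindrical cost $g$ whose equilibria are exactly $e_1,\dots,e_r$. If $r=1$, the equilibrium can be made nondegenerate, with $g(x,\mu)$ independent of $\mu$ for $x$ outside a compact set.
\end{prop}
\begin{IEEEproof}
Let $p(z,\theta)=\theta$, and let $\cF$ be the part of $\cM$ where $\sigma\in\{\sigma_0,\dots,\sigma_r\}$. By (i), $\cF\cap\cM^\circ$ is a closed submanifold of $\cM^\circ$ of codimension three.

\emph{Step 1: reduction to a finite-dimensional problem.} Call a function on $\cM$ \emph{observable} if it has the form $\hat q\circ\pi$, where $\hat q$ is smooth on $\mR^l$ and $\pi=(\langle\eta_i,m_1\rangle)_{i\le l}$ for some $\eta_i\in C^\infty_c(\mX)$. Sums of observable functions are observable. By (iii), $\pi$ can be chosen to embed an open neighborhood $U$ of a given $e\in\cM^\circ$. After adding finitely many test functions, $\pi$ also separates $e$ from any given compact set on which $m_1$ differs from its value at $e$. If $e\notin\cF$, the set $\cM\setminus U$ qualifies, so smooth functions supported near $e$ are observable. By a partition of unity,
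\begin{equation}\label{eq:obs}
\text{every smooth function with compact support in $\cM^\circ\setminus\cF$ is observable.}
\end{equation}

Suppose that $q=\hat q\circ\pi$ maps $\cM$ into $\intr D$. By interpolating with $\theta_0$ away from the compact set $\pi(\cM)$, we may assume that $\hat q$ takes values in $D$. The cost
\begin{equation}\label{eq:g}
g(x,\mu)=-\log h_{\hat q(\langle\eta_1,\mu\rangle,\dots,\langle\eta_l,\mu\rangle)}(x)
\end{equation}
is admissible and cylindrical. Its equilibria correspond bijectively to the zeros of $p-q$ on $\cM$. It remains to find such a $q$ for which these zeros are $e_1,\dots,e_r$.

\emph{Step 2: counting zeros.} We orient $\cM^\circ$ as follows. At a given point, take a bounded linear map $\Lambda:Z\times\mR^d\to\mR^d$ that is injective on the tangent space $\ker D\Psi$. Then $(D\Psi,\Lambda)$ is an invertible compact perturbation of the identity, and has a Leray--Schauder sign. Declare $\Lambda$ to preserve the orientation of the tangent space exactly when this sign is positive. For a second choice $\tilde\Lambda$, the operator $(D\Psi,\tilde\Lambda)(D\Psi,\Lambda)^{-1}$ is block triangular with diagonal blocks $I$ and $\tilde\Lambda(\Lambda|_{\ker D\Psi})^{-1}$. So the orientation is well defined, and it is continuous because the sign is locally constant. Taking $\Lambda=p$ shows that the index of $p-\theta_0$ at a node of label $0$ equals the fixed-point index of that node.

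Let $q:\cM\to\intr D$ be continuous. In the linear homotopy from $p-q$ to $p-\theta_0$, the zeros stay in a compact subset of $\cM^\circ$. Hence the total index of $p-q$ on a component of $\cM^\circ$ is the sum of the indices of its nodes of label $0$. A component without nodes has total index zero. By (ii), any other component contains precisely the nodes of one component $\cC$ of $\cE$, and has total index $\deg\cC$.

Every essential component contains some $e_j$. We can therefore choose integers $\iota_j$ with
\begin{equation}\label{eq:iota}
\sum_{j:\,e_j\in\cC}\iota_j=\deg\cC\qquad\text{for every component }\cC\text{ of }\cE .
\end{equation}

\emph{Step 3: placing the desired zeros.} Near $e_j$ choose a smooth $\mR^d$-valued map $s_j$ whose only zero is $e_j$, with index $\iota_j$. Every integer is possible since $d\ge2$. If $r=1$, then $\iota_1=1$ and we take $s_1$ to be a local diffeomorphism.

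Let $\delta>0$ be smaller than the distances between the $\theta_j$. By (iii) we can choose $\pi$ so that it separates the $e_j$ from each other, embeds an open neighborhood $U_j$ of $e_j$, and separates $e_j$ from the compact set $\{e\in\cM\setminus U_j:\|p(e)-\theta_j\|\le\delta\}$. Extend $p-s_j$ from $\pi(U_j)$ to a neighborhood of $\pi(e_j)$, and patch these extensions with the constant $\theta_0$. This gives a smooth $\hat q_0$, with values in a compact subset of $\intr D$, such that $s_0:=p-\hat q_0\circ\pi$ equals $s_j$ near $e_j$.

For small disjoint closed balls $O_j$ about $\pi(e_j)$, the only zero of $s_0$ in $\pi^{-1}(O_j)$ is $e_j$. Indeed, at such a zero $p=\hat q_0\circ\pi$ is within $\delta$ of $\theta_j$. The zero therefore lies in $U_j$, and so is close to $e_j$.

Let $\varrho:\mR^l\to[0,1]$ be smooth and vanish exactly on the concentric closed balls of half the radius. Put $q_1=(\hat q_0+\varrho v)\circ\pi$ with $v\in\mR^d$. For small $v$, $q_1$ takes values in $\intr D$, and $e_j$ remains the only zero of $p-q_1$ in $\pi^{-1}(O_j)$. By Sard's theorem we may take $v$ to be a regular value of $s_0/(\varrho\circ\pi)$ on $\cM^\circ\cap\{\varrho\circ\pi>0\}$ that is not attained on $\cF$. The other zeros of $p-q_1$ are then nondegenerate, finite in number, and outside $\cF$. By Step 2 and \eqref{eq:iota}, their indices add up to zero on each component of $\cM^\circ$.

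\emph{Step 4: cancelling the other zeros.} A component of $\cM^\circ$ remains connected when $\cF$ is removed. Its unwanted zeros thus lie inside one smoothly embedded closed $d$-ball that misses $\cF$. On the boundary of this ball $p-q_1$ has degree zero. Hopf's theorem states that a map of degree zero from the boundary of a $d$-ball to $\mR^d\setminus\{0\}$ extends over the ball without zeros \cite[Ch.~5]{Hir}. We obtain a map $s_*$, smooth on $\cM^\circ$, that equals $p-q_1$ outside finitely many such balls and vanishes only at $e_1,\dots,e_r$.

Choose a smooth $0<\lambda\le1$ that equals $1$ outside a compact subset of $\cM^\circ\setminus\cF$, and is so small on the balls that $q:=p-\lambda s_*$ lies in $\intr D$ there. Outside the balls, $q=(1-\lambda)p+\lambda q_1\in\intr D$ by convexity. By \eqref{eq:obs}, $q-q_1$ is observable, and so is $q$. The zeros of $p-q=\lambda s_*$ are exactly $e_1,\dots,e_r$.

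Finally, let $r=1$. A solution of the linearized equilibrium equations comes from a tangent vector of $\cM^\circ$ in the kernel of $D(p-q)=Ds_1$, so it is zero. The assertion about $x$ outside a compact set follows from Proposition~\ref{prop:family}.
\end{IEEEproof}

Now take $r\ge\nu$ distinct light-tailed targets and distribute them among the essential components, leaving none empty. Proposition~\ref{prop:reach}(b) provides the corresponding points $e_j$, and Proposition~\ref{prop:realize} provides the cost. Together with Proposition~\ref{prop:reach}(a), this proves our first theorem.

\begin{thm}\label{thm:general}
Assume (A1)--(A3), on $\mR^n$ or $\mT^n$.
\begin{enumerate}
\item[(a)] Every admissible terminal cost has at least $\nu$ equilibria, with pairwise distinct terminal distributions.
\item[(b)] For any $r\ge\nu$ distinct light-tailed targets, there is an admissible cylindrical terminal cost with exactly $r$ equilibria, one ending at each target.
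\end{enumerate}
In particular, Problem~\ref{pro:main} has an admissible solution for every light-tailed target if $\nu=1$, and for no target if $\nu>1$.
\end{thm}

\begin{remark}\label{rem:one}
By (a), $\nu=1$ as soon as the equilibrium is unique for a single admissible cost. That cost need have no relation to the target.
\end{remark}

\section{Short-range interactions}\label{sec:short}
Let $\mX=\mR^n$. We say that the interaction has \emph{short range} if
\begin{equation}\label{eq:short}
\lim_{s\to\infty}\ \sup\{\|k(t,x,y)\|:\ 0\le t\le1,\ \|x-y\|\ge s\}=0 .
\end{equation}
No rate of decay is required, and the reduction to $A=0$ preserves this condition. In view of Remark~\ref{rem:one}, we look for one cost with a unique equilibrium. We use a cost that disperses the agents so quickly that they hardly interact, namely
\[
h_R(y)=\exp\big(\tfrac12y'M^{-1}y-\|y/R\|^4\big)\in H,\qquad R\ge1 .
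\]
Let $P^0=P^{0,h_R}$, with marginals $m^0_t$. Given $X_0=x$, the density of $X_1$ under $P^0$ is proportional to $\exp(x'M^{-1}y-\|y/R\|^4)$. By (A2), the exponent is maximal at a point of norm at most $CR^{4/3}$. On the ball of radius $R^{2/3}$ about that point its Hessian is $O(R^{-4/3})$, so it varies there by a bounded amount. The density is therefore at most $CR^{-2n/3}$ everywhere. Since $X_t=X_0+M(t)M^{-1}(X_1-X_0)+\beta_t$, with $\beta$ independent of the end points, we get $m_t^0\le C_tR^{-2n/3}$ for each $t>0$. By \eqref{eq:short} and dominated convergence,
\[
\epsilon_R:=\int_0^1\sup_x\int\|k(t,x,y)\|\,m^0_t(y)\,dy\,dt\ \longrightarrow\ 0\qquad(R\to\infty).
\]
Let $\|z\|_*=\int_0^1\|z(t,\cdot)\|_\infty dt$. For $\|z\|\le L$, the density of $P^{z,h_R}$ with respect to $P^0$ is at most $e^{2L}$, and its logarithm is $2$-Lipschitz in $z$ for the norm $\|\cdot\|_*$. The marginals associated with two such costs $z,\tilde z$ thus differ by at most $2e^{2L}\|z-\tilde z\|_*\,m^0_t$. It follows that
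\[
\|T(z,h_R)-T(\tilde z,h_R)\|_*\le C\epsilon_R\|z-\tilde z\|_* ,
\]
with $C$ independent of $R$. For large $R$ the cost $-\log h_R$ has one equilibrium. Hence $\nu=1$.

The tail condition can now be relaxed. For $0<\alpha<1$, weight $W(\cdot|X_0)$ by $\exp(\frac\alpha2X_1'M^{-1}X_1)$ and normalize. The result is the uncontrolled law for \eqref{eq:dyn} with
\[
A_\alpha(t)=a(t)\big[(\alpha^{-1}-1)M+M(t)\big]^{-1},
\]
whose Gramian is $M/(1-\alpha)$. By \eqref{eq:gibbs}, a cost $\tilde g$ for these dynamics has the same best responses as the cost $\tilde g-\frac\alpha2x'M^{-1}x$ for the original ones. A target bounded by $Ce^{-c\|x\|^2}$ is light-tailed for the new dynamics when $\alpha$ is close to $1$. Applying Propositions~\ref{prop:reach} and~\ref{prop:realize} to them, with $\nu=1$, solves Problem~\ref{pro:main}.

\begin{thm}\label{thm:short}
On $\mR^n$, assume (A1)--(A3) and \eqref{eq:short}. Let $\rho_1$ be a smooth positive density with $\rho_1(x)\le Ce^{-c\|x\|^2}$ for some $c>0$. Then there is a cylindrical terminal cost $g$ for which the game has exactly one equilibrium, and this equilibrium ends at $\rho_1$. The equilibrium is nondegenerate, and $g(x,\mu)$ does not depend on $\mu$ for $x$ outside a fixed ball. More generally, every nonempty finite set of such densities is the exact set of terminal distributions of the equilibria of some cylindrical cost.
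\end{thm}

Uniqueness has the usual consequence for finitely many agents. Call a strategy \emph{decentralized} if it uses only the agent's own trajectory.

\begin{cor}
Let $g$ be the cost of Theorem~\ref{thm:short} for a single target. For each $N$, let $Q^1,\dots,Q^N$ form an $\epsilon_N$-Nash equilibrium of \eqref{eq:dyn}--\eqref{eq:cost} among decentralized strategies, with $\epsilon_N\to0$. Then the empirical law of the trajectories converges weakly, in probability, to the path law of the unique equilibrium. In particular $\mu_1^N\to\rho_1$.
\end{cor}
\begin{IEEEproof}
Let $\bar Q_N=\frac1N\sum_iQ^i$, and let $P_N$ be the best response to its marginals. The agents are independent. Replacing $\mu^N$ by these marginals therefore changes the cost of any strategy of agent $i$ by at most $CN^{-1/2}$. Hence $\KL(Q^i\|P_N)\le\epsilon_N+2CN^{-1/2}$, and $\bar Q_N-P_N\to0$ in total variation. The $P_N$ are tight and best responses are continuous, so every limit point of $\bar Q_N$ is the law of an equilibrium. Uniqueness and the law of large numbers finish the proof.
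\end{IEEEproof}

\section{Examples}\label{sec:examples}
\subsection{The cost must depend on the distribution}
Take $\mX=\mR$, $A=0$, $B=1$, $\rho_0=\delta_0$, and
\[
f(x,\mu)=-\kappa\int e^{-(x-y)^2}\mu(dy),\qquad\rho_1=\tfrac12\cN[R,\tfrac12]+\tfrac12\cN[-R,\tfrac12].
\]
The planner wants to split a crowd whose members attract each other, and Theorem~\ref{thm:short} applies. We show that if $\kappa$ is large, and then $R$ is large, every cost $g(x)$ with an equilibrium ending at $\rho_1$ has another equilibrium ending elsewhere.

Let $P$ be the law of the first equilibrium. Then $h=e^{-g}=\rho_1/\hat\varphi(1,\cdot)$ belongs to $H$. Define
\[
I(Q,\tilde Q)=\int_0^1\!\!\iint e^{-(x-y)^2}Q_t(dx)\tilde Q_t(dy)\,dt,\qquad\cJ(Q)=\KL(Q\|P^{0,h})-\frac\kappa2I(Q,Q).
\]
The entropy has compact sublevel sets and $I$ is bounded and continuous, so $\cJ$ has a minimizer $Q^*$. Since $I$ is positive semidefinite, $-I(Q,Q)\le-2I(Q,Q^*)+I(Q^*,Q^*)$, with equality at $Q^*$. Thus $Q^*$ also minimizes $\KL(Q\|P^{0,h})-\kappa I(Q,Q^*)$, and is an equilibrium. By Proposition~\ref{prop:reach}(a), it suffices to show that $P$ does not minimize $\cJ$.

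Let $P^\pm=P(\,\cdot\,|\pm X_1>0)$, so that $P=\frac12(P^++P^-)$. Then
\begin{equation}\label{eq:split}
\frac{\cJ(P^+)+\cJ(P^-)}2-\cJ(P)=\log2-\frac\kappa8\big[I(P^+,P^+)+I(P^-,P^-)-2I(P^+,P^-)\big].
\end{equation}
Given $X_1$, the process $X_t-tX_1$ has density at most $e^\kappa$ with respect to the Brownian bridge. Hence $P^\pm(|X_t\mp tR|>s)\le Ce^{\kappa-cs^2}$, uniformly in $t$ and $R$. For $\kappa\ge1$, half the mass of $P_t^\pm$ thus lies in $O(\sqrt\kappa)$ unit intervals, and the Cauchy--Schwarz inequality gives $I(P^\pm,P^\pm)\ge c/\sqrt\kappa$. For fixed $\kappa$, the same tail bound gives $I(P^+,P^-)\to0$ as $R\to\infty$. These estimates do not depend on $g$, and they make \eqref{eq:split} negative.

\subsection{Games on the circle with large $\nu$}
On a compact state space the agents cannot be dispersed. Take $\mX=\mT$, $B=1$, any $\rho_0$ and an integer $r\ge1$. Let $t_j$ be the midpoint of $I_j=((j-1)/r,j/r)$, and let $\alpha_j$ be a smooth probability density supported in $[t_j-\delta,t_j+\delta]\subset I_j$. Let $S$ be smooth, with $S(s)=\operatorname{sign}s$ for $|s|\ge1/2$. The coupling
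\[
f(t,x,\mu)=-\kappa\sum_{j=1}^r\alpha_j(t)\,S\big(\langle\cos,\mu\rangle\big)\cos x
\]
rewards the agents, on $r$ occasions, for being on the same side as the crowd. For $\varepsilon\in\{-1,1\}^r$ put $z_\varepsilon(t,x)=-\kappa\sum_j\varepsilon_j\alpha_j(t)\cos x$.

Under $P^{z_\varepsilon,h}$, given the path outside $I_j$, the path inside is a Brownian bridge on the circle weighted by $\exp(\kappa\varepsilon_j\int\alpha_j(t)\cos X_t\,dt)$. This conditional law does not depend on $h$. The midpoint of the unweighted bridge has a density bounded above and below, uniformly in the end points. For large $\kappa$, the weight $\exp(\kappa\varepsilon_j\cos X_{t_j})$ therefore gives $\varepsilon_j\cos X_{t_j}$ a mean of at least $0.9$. The bridges form a tight family, so for small $\delta$ the actual weight gives
\[
\varepsilon_j\langle\cos,m_t\rangle\ge3/4\qquad\text{for }|t-t_j|\le\delta\text{ and all }h\in H .
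\]
Changing $z_\varepsilon$ to $z$ multiplies the path density by a factor between $e^{-2\|z-z_\varepsilon\|}$ and $e^{2\|z-z_\varepsilon\|}$. So $T(z,h)=z_\varepsilon$ for all $z$ near $z_\varepsilon$ and all $h$. Each set $\{z_\varepsilon\}\times H$ is thus a component of degree $1$, and $\nu\ge2^r$. Every target is reached by some equilibrium, yet every continuous terminal cost has at least $2^r$ different outcomes.

\subsection{Linear interactions}
In the model of \cite{CGP}, $f=0$, the agents interact through a drift $\bar A\bar x_{\mu_t}$, where $\bar x_\mu$ is the mean of $\mu$, and $(A,B)$ is only controllable. Our theorems do not cover this model, but there the question of uniqueness has an elementary answer. Up to a constant, the cost proposed in \cite{CGP} is
\[
g(x,\mu)=-\hat\lambda(x-\bar x_\mu)-m\cdot x ,
\]
where $m$ is a fixed vector and $e^{\hat\lambda}$ is the terminal potential of the Schr\"odinger bridge between the centered marginals. Take any equilibrium, with mean $\bar x(t)$. Let
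\[
\dot y=Ay+\bar A\bar x+BB'\Phi(1,t)'m,\qquad y(0)=\bar x(0),\qquad v=y(1)-\bar x(1).
\]
Given $X_0$, the law of $\xi=X_1-\bar x(1)$ is that of the end point of the centered bridge, weighted by $\exp(v'M^{-1}\xi)$. If $v\ne0$, this weight strictly increases the mean of $v'M^{-1}\xi$. But that mean is zero both with and without the weight. So $v=0$, $X-y$ is the centered bridge, and $\bar x=y$. This determines the equilibrium.

Without the dependence on $\mu$, uniqueness can fail here too. For $n=1$, $A=0$, $B=\bar A=1$, a centered Gaussian $\rho_0$ and $g(x)=-x^2/(2(e-1))$, the equilibrium condition is $\dot{\bar x}=\bar x+\bar x(1)/(e-1)$ with $\bar x(0)=0$. It has a solution for every value of $\bar x(1)$.

\section{Conclusion}\label{sec:conclusion}
Under (A1)--(A3), one integer decides which finite sets of light-tailed targets an admissible terminal cost can produce. For short-range interactions in $\mR^n$ this integer is one, so the planner can prescribe the outcome and restore uniqueness at the same time. The construction is an existence proof: it uses full knowledge of the model, and it gives no bound on the number of statistics or on the Lipschitz constant of $g$. Uniqueness is proved among deterministic flows, and we make no claim about the random equilibria that arise as limits of closed-loop games \cite{Lac}. Degenerate noise and nonlinear interactions in the drift remain open.

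\end{document}
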